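# Phase-Rank Along Geometric Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of any matrix on a line is at most the sum of the ranks at two points of the line. In this paper, we pose and solve the corresponding problem for the phase-rank, i.e., the number of nonzero canonical phases, along the weighted geometric mean $A\#_sB$, $0\le s\le1$, of two strictly accretive matrices. Suppose that the phase-rank is at most $r_i$ at finitely many weights $t_i$. For complex matrices, we show that this implies a dimension-free bound along the whole curve if and only if the data are nonresonant, meaning that the weights cannot be written as $t_i=s_0+k_i\delta$ with integers $|k_i|\le r_i$. For real matrices, whose phase-ranks are even, the same criterion holds with $r_i/2$ in place of $r_i$. For three weights satisfying the real criterion, the best bound for real matrices is exactly $(r_1r_2+r_2r_3+r_3r_1)/2$. For three weights satisfying the complex criterion, the best bound for complex matrices differs from this number by at most $r_1+r_2+r_3$.

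**Keywords:** matrix phase, phase-rank, geometric mean, fractional power, exponential sum

**MSC 2020:** 15A03, 15A16, 15A60, 30C15, 47A64

## 1. Introduction

Much of the usefulness of low-rank models comes from the subadditivity of the rank. In particular, one can interpolate linearly between two such models without losing control of the rank, however large the matrices are. Zhao, Ringh, Qiu and Khong [1] introduced the phase-rank (prank) of a sectorial matrix, which counts its nonzero canonical phases [2, 3]. They developed an approximation theory in which the prank takes the place of the rank and the geometric mean [4] takes the place of the arithmetic mean. The journal version of their work also proves the majorization $\phi(A\#B)\prec(\phi(A)+\phi(B))/2$, and these results have been carried over to tensors [5].

This parallel suggests asking whether low prank is retained under geometric interpolation. Majorization controls the size of the phases but not their number, and in fact the geometric mean of two matrices of pranks zero and one can have full prank. We therefore ask at which weights the prank of $A\#_sB$ has to be checked in order to be bounded at all weights, and how large the bound is.

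For strictly accretive matrices, the answer to the first question depends on the arithmetic of the weights. The integer powers of a prank-one matrix give an obstruction, and we show that there is no other (Theorem 1). In particular, three weights suffice whenever their two gaps have an irrational ratio. The bound is then quadratic in the three pranks. We determine it exactly for real matrices (Theorem 2), and up to a linear term for complex matrices (Theorem 3).

Two earlier results are closest to ours. Bhatia, Friedland and Jain [6] showed, by counting zeros of generalized polynomials, that an $n\times n$ Loewner matrix of the function $x^s$, $s>0$, is singular precisely for $s=1,\dots,n-1$. This can be viewed as a first-order version of our problem when two of the prescribed pranks are zero and one. Livšic's generalized Cayley–Hamilton theorem [7] attaches a determinantal curve to commuting operators whose imaginary parts have finite rank. Our proof combines these two ideas, with the curve adapted to three weights. The main difficulty is that the determinant may vanish identically, in which case it says nothing about the spectrum.

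Section 2 collects notation and background. The problem is formulated in Section 3, where the boundedness criterion is obtained. Section 4 gives the sharp bounds for three weights, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Basic Notation

We write $j=\sqrt{-1}$ and $\operatorname{Im}A=(A-A^*)/(2j)$, and $\mathbb F$ stands for $\mathbb R$ or $\mathbb C$. The all-ones vector is $\mathbf 1$ and the coordinate vectors are $\mathbf e_i$. For a matrix function $F$, let $F^\sharp(x)=F(\bar x)^*$. For $r\in\mathbb Z^3$, let
$$|r|=r_1+r_2+r_3,\qquad \psi(r)=r_1r_2+r_2r_3+r_3r_1.$$

### 2.2. The Phase-Rank of an Accretive Matrix

A matrix $A\in\mathbb C^{n\times n}$ is *strictly accretive* if $A+A^*>0$. It is then congruent to $\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_n})$, where the $\phi_k\in(-\pi/2,\pi/2)$ are its canonical phases [2, 3]. The number of nonzero phases is $\operatorname{prank}(A)$. Since $\operatorname{Im}A$ is congruent to $\operatorname{diag}(\sin\phi_k)$,
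$$\operatorname{prank}(A)=\operatorname{rank}(\operatorname{Im}A).$$
For real $A$ this is the rank of a skew-symmetric matrix, and so it is even.

### 2.3. The Weighted Geometric Mean

Let $A,B$ be strictly accretive. Each eigenvalue of $A^{-1}B$ has the form $x^*Bx/x^*Ax$ and thus lies outside $(-\infty,0]$. Using the principal logarithm, put
$$Z=\log(A^{-1}B),\qquad h=\max\{|\operatorname{Im}z| : z\in\operatorname{spec}Z\}<\pi .$$
The matrix $Z$ is real if $A$ and $B$ are. The weighted geometric mean [4, 8] is $A\#_sB=Ae^{sZ}$, $s\in[0,1]$. It commutes with congruences, and it is strictly accretive because
$$A\#_sB=\frac{\sin\pi s}{\pi}\int_0^\infty\tau^{s-1}(A^{-1}+\tau B^{-1})^{-1}d\tau,\qquad 0<s<1.\tag{1}$$
With $M=A/(2j)$, define for all real $s$
$$H(s)=\operatorname{Im}(Ae^{sZ})=Me^{sZ}+e^{sZ^*}M^*.\tag{2}$$
Then $\operatorname{prank}(A\#_sB)=\operatorname{rank}H(s)$ on $[0,1]$. By analyticity, $\operatorname{rank}H(s)$ equals its maximum over $\mathbb R$ outside a discrete set.

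## 3. Bounding the Phase-Rank from Samples

### 3.1. Problem Formulation

A *pattern* $(t;r)$ consists of distinct real numbers $t_1,\dots,t_m$ and nonnegative integers $r_1,\dots,r_m$.

**Problem 1.** Given a pattern with $t_i\in[0,1]$, determine
$$\rho_{\mathbb F}(t;r)=\sup\{\operatorname{prank}(A\#_sB)\mid \operatorname{prank}(A\#_{t_i}B)\le r_i,\ i=1,\dots,m\},$$
where the supremum is over all $n$, all strictly accretive $A,B\in\mathbb F^{n\times n}$ and all $s\in[0,1]$.

**Definition 1.** A pattern is *resonant* if there are $s_0\in\mathbb R$, $\delta>0$ and integers $k_i$ such that $t_i=s_0+k_i\delta$ and $|k_i|\le r_i$ for all $i$.

Intervals of integers that meet pairwise have a common point. Hence a pattern is resonant if and only if, for some $\delta>0$,
$$|t_i-t_k|/\delta\in\{0,1,\dots,r_i+r_k\}\quad\text{for all }i,k.\tag{3}$$

### 3.2. A Criterion for Boundedness

The following example is the source of resonance.

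**Example 1.** Let $S=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ have distinct positive entries, and let $E=S^2+\epsilon N$ with $\epsilon>0$ small. Then
$$E^{1/2}=S+\epsilon\,[N_{kl}/(\lambda_k+\lambda_l)]+O(\epsilon^2).$$
For $N_{kl}=j$ we get $\operatorname{prank}(E)=1$ and $\operatorname{prank}(E^{1/2})=n$, since a Cauchy matrix is nonsingular. For $N_{kl}=\lambda_k-\lambda_l$ and $n$ even, $E$ is real with $\operatorname{prank}(E)=2$. Again $\operatorname{prank}(E^{1/2})=n$, by Schur's identity
$$\operatorname{Pf}\Big[\frac{\lambda_k-\lambda_l}{\lambda_k+\lambda_l}\Big]=\prod_{k<l}\frac{\lambda_k-\lambda_l}{\lambda_k+\lambda_l}.$$
In both cases, telescoping $E^k-E^{*k}$ shows that $\operatorname{rank}\operatorname{Im}(E^k)\le|k|\operatorname{prank}(E)$ for all $k\in\mathbb Z$.

In the opposite direction we have the next estimate, in which the weights may lie outside $[0,1]$.

**Lemma 1.** *Let $A,B$ be strictly accretive. Let $t_1,t_2,t_3$ be distinct real numbers with $|t_1-t_2|\le1$, let $\ell=\max|t_i-t_k|$, and let $\operatorname{rank}H(t_i)\le r_i$. Assume one of the following:*

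- *(C) the pattern $(t;r)$ is nonresonant;*
- *(R) $A$ and $B$ are real, the $r_i$ are even, and $(t;r/2)$ is nonresonant.*

*Then $2\operatorname{rank}H(s)\le\psi(r)+(1+\ell)|r|$ for all $s\in\mathbb R$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For a pattern $(t;r)$ with $t_i\in[0,1]$, the following are equivalent:*

- *(a) $(t;r)$ is nonresonant;*
- *(b) $\rho_{\mathbb C}(t;r)<\infty$;*
- *(c) $\rho_{\mathbb R}(t;2r)<\infty$.*

*Proof.* Let $\beta=1$ in the complex case and $\beta=2$ in the real case.

Suppose that the pattern is resonant. With $E$ from Example 1, let $A=E^{-s_0/\delta}$ and $B=E^{(1-s_0)/\delta}$. For small $\epsilon$ these are strictly accretive and $Ae^{sZ}=E^{(s-s_0)/\delta}$. Thus $\operatorname{rank}H(t_i)\le\beta r_i$, while $H(s_0+\delta/2)$ is nonsingular. The prank is therefore $n$ for almost all $s\in[0,1]$, and $n$ can be arbitrarily large.

Now suppose that the pattern is nonresonant, so that $m\ge2$, and let $\operatorname{rank}H(t_i)\le\beta r_i$. If the gaps between some three weights have an irrational ratio, Lemma 1 applies to these three. Otherwise the differences $t_i-t_k$ generate a group $\delta\mathbb Z$ with $0<\delta\le1$.

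Consider the displacement rank
$$\operatorname{dr}(\tau)=\operatorname{rank}(e^{-\tau Z^*}Me^{\tau Z}-M),$$
which is subadditive and satisfies $\operatorname{dr}(-\tau)=\operatorname{dr}(\tau)$. The identity $H(s+\tau)-e^{\tau Z^*}H(s)=(Me^{\tau Z}-e^{\tau Z^*}M)e^{sZ}$ gives
$$|\operatorname{rank}H(s+\tau)-\operatorname{rank}H(s)|\le\operatorname{dr}(\tau)\le\operatorname{rank}H(s+\tau)+\operatorname{rank}H(s).$$
Since $\delta$ is an integer combination of the differences, $\operatorname{dr}(\delta)\le\beta c$ for an integer $c$ depending only on the pattern. Since (3) fails, some difference $|t_i-t_k|$ equals $K\delta$ with $K>r_i+r_k$, and so $\operatorname{dr}(K\delta)\le\beta(K-1)$.

Let $q=2r_1+2$. The ranks of $H$ at $t_1$, $t_1+\delta$ and $t_1+qK\delta$ are at most $\beta$ times
$$r_1,\qquad r_1+c,\qquad r_1+q(K-1),$$
respectively. This three-point pattern is nonresonant. Indeed, a step satisfying (3) would be at most $\delta$, which would force $qK\le2r_1+q(K-1)=qK-2$. Lemma 1 now gives a bound that depends only on $(t;r)$. ∎

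**Corollary 1.** *For complex strictly accretive matrices, prank at most $r$ at any $2r+2$ given weights in $[0,1]$ implies a dimension-free bound at all weights. Prank at most $r$ at $2r+1$ equally spaced weights does not.*

*Proof.* There are exactly $2r+1$ integers $k$ with $|k|\le r$. ∎

**Remark 1.** If $A$ and $B$ are also positive-imaginary, as in the main theorem of [1], then the integrand in (1) has a positive semidefinite imaginary part. The kernel of $H(s)$ is then the same for all $s\in(0,1)$, and a single interior sample suffices.

## 4. Sharp Bounds for Three Samples

For real matrices and three weights, Problem 1 has a closed-form solution.

**Theorem 2.** *Let $t_1,t_2,t_3\in[0,1]$ be distinct and let $r_1,r_2,r_3$ be even. If $(t;r/2)$ is nonresonant, then*
$$\rho_{\mathbb R}(t;r)=\frac{r_1r_2+r_2r_3+r_3r_1}{2}.$$

*Proof.* See Appendix B. ∎

Thus the positions of the weights decide whether the bound is finite, but have no further influence on it. The case $A=I$ gives an inequality for fractional powers.

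**Corollary 2.** *Let $B$ be real and strictly accretive, and let $\tau\in(0,1)$ be irrational. Then*
$$\operatorname{prank}(B^s)\le\tfrac12\operatorname{prank}(B)\operatorname{prank}(B^\tau),\qquad 0\le s\le1,$$
*and equality can occur for any two positive even pranks on the right. For $\tau=p/q\in(0,1)$ in lowest terms, the inequality holds provided that $\operatorname{prank}(B)<2q$ or $\operatorname{prank}(B^\tau)<2p$.*

*Proof.* Apply Theorem 2 with $t=(0,\tau,1)$ and $r_1=0$. In an extremal pair $A$ is positive definite, and a real congruence turns it into $I$. ∎

The same quadratic term governs the complex case.

**Theorem 3.** *Let $t_1,t_2,t_3\in[0,1]$ be distinct. If $(t;r)$ is nonresonant, then*
$$\Big|\rho_{\mathbb C}(t;r)-\frac{r_1r_2+r_2r_3+r_3r_1}{2}\Big|\le r_1+r_2+r_3 .$$

*Proof.* The upper bound is Lemma 1 with $\ell\le1$. For the lower bound, round each $r_i$ down to an even number $r_i'$. Then $(t;r'/2)$ is nonresonant, and Theorem 2 gives $\rho_{\mathbb C}(t;r)\ge\psi(r')/2\ge\psi(r)/2-|r|$. ∎

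The formula of Theorem 2 does not itself extend to complex matrices.

**Example 2.** Let $A=I$, and let $B$ be the complex matrix $E$ of Example 1. This pair is feasible for $t=(0,\tau,1)$ and $r=(0,n,1)$, a pattern that is nonresonant for irrational $\tau$. However, $\operatorname{prank}(A\#_{1/2}B)=n$, whereas $\psi(r)/2=n/2$.

## 5. Conclusion and Future Directions

We have characterized the finite sampling patterns that bound the phase-rank along the geometric mean of two strictly accretive matrices. For three nonresonant samples, subadditivity is replaced by a quadratic inequality, whose best form has been found for real matrices.

The exact linear term for complex matrices remains open, as do the best bounds for four or more samples. It would also be useful to have an approximate version, in which all but a few phases at each sample are small instead of zero.

## Appendix A. Proof of Lemma 1

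We begin with a count of zeros. Part (a) is classical [9, Part III, Problem 206.2], and part (b) is in the spirit of Obreschkoff's extension of Descartes' rule.

**Lemma 2.** *Let $f(z)=\sum_{k=1}^Nc_ke^{\omega_kz}\not\equiv0$ with $\omega_1<\dots<\omega_N$. The number of zeros of $f$ in $|\operatorname{Im}z|\le h$, with multiplicity, is*

- *(a) at most $N-1+h(\omega_N-\omega_1)/\pi$;*
- *(b) at most $N-1$, if all $c_k$ are real and $h(\omega_{k+1}-\omega_k)<\pi/2$ for all $k$.*

*Proof.* By Hurwitz's theorem we may enlarge $h$ slightly and perturb the coefficients. So assume that all $c_k\ne0$ and that $f$ has no zeros on the lines $\operatorname{Im}z=\pm h$.

Let $\gamma_k^\pm\in[0,\pi]$ be the angle between $c_ke^{\pm jh\omega_k}$ and $c_{k+1}e^{\pm jh\omega_{k+1}}$. By Descartes' rule, the number of real zeros of $\operatorname{Im}(e^{-j\theta}f(x\pm jh))$ is at most the number of sign changes in its coefficients. Integrating over $\theta\in[0,\pi)$ shows that the argument of $f$ changes by at most $\sum_k\gamma_k^\pm$ along the corresponding line. The two ends of the strip contribute $2h(\omega_N-\omega_1)$.

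The argument principle now gives (a). It also gives (b), because in that case $\gamma_k^\pm\le\pi-h(\omega_{k+1}-\omega_k)$. ∎

Indices $i$ are taken modulo 3. Put $R=|r|$ and $w=R\mathbf 1-r$, so that $w_i=r_{i+1}+r_{i+2}$, and let
$$\Lambda(d,u)=\{\alpha\in\mathbb Z^3\mid |\alpha|=d,\ 0\le\alpha_i\le u_i\}.$$
Removing three corners from a triangle of lattice points gives
$$\#\Lambda(R,w)=\psi(r)+R+1,\qquad \#\Lambda(R-1,w-\mathbf 1)=\#\Lambda(R-2,w-\mathbf 1)=\psi(r),\tag{A.1}$$
where the last two sets correspond under $\alpha\mapsto w-\mathbf 1-\alpha$.

We shall restrict polynomials in $x=(x_1,x_2,x_3)$ to *the curve* $x_i=e^{t_iz}$. The monomial $x^\alpha$ then has frequency $\alpha\cdot t$. A vector orthogonal to $\mathbf 1$ and $t$ is proportional to $(t_{i+1}-t_{i+2})_i$. By (3), therefore,
$$\alpha\mapsto\alpha\cdot t\ \text{ is injective on each }\Lambda(d,w)\text{ in case (C), and on each }\Lambda(d,w/2)\text{ in case (R).}\tag{A.2}$$

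### A.1. A Determinantal Pencil

Write $X_i=e^{t_iZ}$ and $H_i=H(t_i)=V_i^*J_iV_i$, where $V_i$ is $r_i\times n$ and $J_i$ is Hermitian and nonsingular. Zero rows in $V_i$ are allowed. In case (R), take $V_i$ real and $J_i$ purely imaginary. Let $V=\operatorname{col}(V_i)$, $J=\operatorname{diag}(J_i)$ and
$$\mathcal J=\begin{bmatrix}0&-J\\J&0\end{bmatrix},\qquad D(x)=\begin{bmatrix}\operatorname{diag}(x_{i+1}I_{r_i})\\ \operatorname{diag}(x_{i+2}I_{r_i})\end{bmatrix},\qquad \hat W=\begin{bmatrix}\operatorname{col}(V_iX_{i+1})\\ \operatorname{col}(V_iX_{i+2})\end{bmatrix}.$$
Clearly $D^T\mathcal JD=0$. Substituting $H_i=MX_i+X_i^*M^*$ and using that the $X_i$ commute, we also get
$$\hat W^*\mathcal J\hat W=\sum_i(X_{i+2}^*H_iX_{i+1}-X_{i+1}^*H_iX_{i+2})=0.$$
All maximal neutral subspaces of $\mathcal J$ have dimension $R$. Hence $\hat W=WL$, where $W$ is a $2R\times R$ matrix of full rank with $W^*\mathcal JW=0$. In case (R), $\mathcal J$ is $j$ times a real symmetric matrix of signature $(R,R)$, and we take $W$ real.

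Define the $R\times R$ pencil
$$T(x)=D(x)^T\mathcal JW.$$
Its $i$th block row is linear in $x_{i+1},x_{i+2}$. Over $\mathbb C(x)$ the ranges of $W$ and $D$ are their own $\mathcal J$-orthogonal complements. The equation
$$Wc=Dv\tag{A.3}$$
therefore defines a linear bijection between the vectors $c\in\ker T$ and the vectors $v\in\ker T^\sharp$.

Let $\kappa=\dim\ker T$. Let $p$ span $\bigwedge^\kappa\ker T$, normalized so that its entries $p_I$ are homogeneous polynomials without a common factor, real in case (R). If $\kappa=0$, set $p=1$. Let $d$ be the degree of $p$, and let $u_i$ be its degree in $x_i$.

Let $q\in\bigwedge^\kappa\ker T^\sharp$ correspond to $p$, so that $(\bigwedge^\kappa W)p=(\bigwedge^\kappa D)q$. The entries on the left have the same $\mathbb C$-span as the $p_I$. The nonzero entries on the right are, up to sign, the products of some $q_I$ with a monomial having one factor for each index in $I$. For an index in block $i$ that factor is $x_{i+1}$ or $x_{i+2}$, and all choices occur. Since any given variable can be avoided, the $q_I$ are polynomials, and they too have no common factor.

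The compound matrix of the $(R-\kappa)$-minors of $T$ has rank one. The minor obtained by deleting rows $I$ and columns $I'$ is
$$\pm P\,q_I^\sharp\,p_{I'},\tag{A.4}$$
where $P\neq0$ is a polynomial by Gauss's lemma. Multiplying this minor by any of the above monomials gives a homogeneous polynomial with exponents in $\Lambda(R,w)$. By taking linear combinations, the same holds for every $Pp_I^\sharp p_{I'}$. Consequently,
$$P\text{ has its exponents in }\Lambda(R-2d,\,w-2u).\tag{A.5}$$
In particular, $u_i\le w_i/2$.

### A.2. Root Spaces

We use the standard residue pairing between left and right root functions; cf. [10]. Let $x(z)$ be holomorphic near a finite set $\sigma$, with at most one coordinate vanishing at each point of $\sigma$. Then $D(x(z))$ has full column rank there. Functions are regarded as germs along $\sigma$, and $\operatorname{Res}$ denotes the sum of the residues over $\sigma$.

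Let $\mathcal E$ be the space of meromorphic pairs $(c,v)$ for which $Wc-Dv$ is holomorphic, modulo holomorphic pairs and solutions of (A.3). Let $\mu$ be the number of common zeros in $\sigma$, with multiplicity, of the largest minors of $T(x(z))$ that do not vanish identically.

**Lemma 3.** *We have $\dim\mathcal E=\mu$. If $\sigma=\bar\sigma$ and $x_i^\sharp=x_i$, then $\operatorname{Res}v^\sharp Tc'$ is a nondegenerate sesquilinear form in $(c,v),(c',v')\in\mathcal E$. In case (R), $\mu$ is always even.*

*Proof.* The matrices $D^T\mathcal J$ and $W^*\mathcal J$ have holomorphic right inverses, and their kernels are the ranges of $D$ and $W$. So the map $(c,v)\mapsto c$ identifies $\mathcal E$ with
$$\{c\mid Tc\text{ is holomorphic}\}/(\text{holomorphic vectors}+\ker T).$$
Likewise, $(c,v)\mapsto v$ identifies $\mathcal E$ with the corresponding space for $W^*\mathcal JD$.

Bring $T$ to its local Smith form at a point of $\sigma$, taken to be $z=0$. A diagonal entry $z^k$ contributes $\operatorname{span}(z^{-1},\dots,z^{-k})$ on each side, and these two spaces are paired nondegenerately by $(f,g)\mapsto\operatorname{Res}fz^kg$. This proves the first two claims.

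In case (R) we have $W^*\mathcal JD=T^T$, and the same argument shows that the bilinear form $\operatorname{Res}v^TTc'$ is nondegenerate on $\mathcal E$. It is skew-symmetric, because
$$(Wc-Dv)^T\mathcal J(Wc'-Dv')=-v^TTc'-v'^TTc$$
is holomorphic. Hence $\dim\mathcal E$ is even. ∎

In case (R), apply Lemma 3 to a line that crosses an irreducible component of $\{P=0\}$ transversally at a generic point. By (A.4), every irreducible factor of $P$ has even multiplicity. As $P$ is real up to a constant,
$$P=\text{const}\cdot Q^2,\quad\text{with }Q\text{ real and having its exponents in }\Lambda(R/2-d,\,w/2-u).\tag{A.6}$$

From now on $x_i=e^{t_iz}$ and $\sigma=\operatorname{spec}Z\cup\operatorname{spec}Z^*$. In both cases, (A.2) shows that $P$ and the nonzero entries of $p$ and $q$ do not vanish identically on the curve. Thus $T(x(z))$ has generic rank $R-\kappa$, and (A.4) gives
$$\mu=\mu_P+2\mu_p,$$
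where $\mu_P$ counts the zeros of $P$ in $\sigma$ and $\mu_p$ counts the common zeros of the $p_I$ in $\sigma$.

For $\xi\in\mathbb C^n$, let $c_\xi=L(z-Z)^{-1}\xi$ and $v_\xi=V(z-Z)^{-1}\xi$. Since $(X_i-x_i)(z-Z)^{-1}$ is entire, this pair defines an element of $\mathcal E$. Put $\Delta_i=x_{i+2}X_{i+1}-x_{i+1}X_{i+2}$, and note that $\sum_iX_i\Delta_i=\sum_ix_i\Delta_i=0$. It follows that
$$V^*TL=\sum_iH_i\Delta_i=\sum_i(X_i^*-x_i)M^*\Delta_i .$$
Both $(z-Z^*)^{-1}(X_i^*-x_i)$ and $\Delta_i(z-Z)^{-1}$ are entire, so $\operatorname{Res}v_\eta^\sharp Tc_\xi=0$ for all $\xi,\eta$. By Lemma 3, the image of $\mathbb C^n$ in $\mathcal E$ has dimension at most $\mu/2$. The kernel $\mathcal N$ of the map $\mathbb C^n\to\mathcal E$ therefore satisfies
$$\operatorname{codim}\mathcal N\le\mu/2.\tag{A.7}$$

### A.3. The Contribution of the Kernel of the Pencil

It remains to bound the rank of $H(s)$ on $\mathcal N$. Define $g_1(z,\zeta)$ and $g_2(z,\zeta)$ by
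$$g_1e^{t_1z}+g_2e^{t_2z}=e^{sz},\qquad g_1e^{t_1\zeta}+g_2e^{t_2\zeta}=e^{s\zeta}.$$
These functions are holomorphic for $|\operatorname{Im}z|,|\operatorname{Im}\zeta|<\pi$. Indeed, as $|t_1-t_2|\le1$, the determinant of the system vanishes there only on $z=\zeta$ and only to first order, and the numerators in Cramer's rule vanish on $z=\zeta$ too.

For $v=\operatorname{col}(v_i)$, write $y_i=V_i^*J_iv_i$ and $Y(z)v=g_1(z,Z^*)y_1+g_2(z,Z^*)y_2$. Replacing $MX_i$ by $x_iM$ under the residue gives
$$\operatorname{Res}Yv_\xi=\operatorname{Res}\,(e^{sz}M+e^{sZ^*}M^*)(z-Z)^{-1}\xi=H(s)\xi.\tag{A.8}$$
If $\xi\in\mathcal N$, then $v_\xi$ differs by a holomorphic vector from a solution $v$ of (A.3), so $H(s)\xi=\operatorname{Res}Yv$. In particular, $H(s)\mathcal N=0$ if $\kappa=0$.

Let $\kappa\ge1$. Contracting $p$ with $\kappa-1$ constant linear functionals gives a vector $c\in\ker T$ whose entries are $\mathbb C$-linear combinations of the $p_I$. Call such vectors *elementary*. They span the kernel of $T$, both over $\mathbb C(x)$ and over the meromorphic germs on the curve.

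Over $\mathbb C(x)$, each solution of (A.3) satisfies $\hat W^*\mathcal JDv=0$, that is, $\sum_i\Delta_i^\sharp y_i=0$. The $\Delta_i^\sharp$ are invertible, so there are unique vectors $b(c),b'(c)$, linear in $c$, such that
$$y_i=x_ib+X_i^*b',\qquad i=1,2,3.$$
Indeed, two of these equations determine $b$ and $b'$, and the third then follows. For each $i$,
$$\Delta_i^\sharp b=X_{i+1}^*y_{i+2}-X_{i+2}^*y_{i+1},\qquad \Delta_i^\sharp b'=x_{i+2}y_{i+1}-x_{i+1}y_{i+2}.\tag{A.9}$$

Suppose that $c$ is elementary. Both $x_{i+1}v_i$ and $x_{i+2}v_i$ are blocks of $Wc$. Hence $y_i$ is a homogeneous polynomial vector of degree $d-1$, whose degree in $x_k$ is at most $u_k-1$ for $k\ne i$. The three polynomials $\det\Delta_i^\sharp$ are pairwise coprime, so (A.9) shows that $b$ and $b'$ are polynomial. Since $\Delta_i^\sharp$ does not involve $x_i$, it also shows that
$$b\text{ has its exponents in }\Lambda(d-2,u-\mathbf 1),\qquad b'\text{ has its exponents in }\Lambda(d-1,u-\mathbf 1).\tag{A.10}$$
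On the curve we have $Yv=e^{sz}b(c)+e^{sZ^*}b'(c)$.

Next we show that a single elementary vector carries all the information. Let $c_0$ be the contraction of $p$ with generic constant functionals $\chi_1,\dots,\chi_{\kappa-1}$, real in case (R). Its entries have no common factor. For $\kappa=1$ this holds because $c_0=p$. For $\kappa\geq2$, at a point with $p(x)\ne0$ the vector $c_0(x)$ vanishes only if the $\chi_k$ are dependent on a given $\kappa$-dimensional space, which is a condition of codimension two. The zero set of $p$ also has codimension at least two, and hence so does that of a generic $c_0$.

Let $\varphi$ be a linear functional on $\ker T$ that maps elementary vectors to polynomials of degree less than $d$. We claim that
$$\varphi(c_0)=0\ \Longrightarrow\ \varphi=0.\tag{A.11}$$
Since $c_0$ spans the common kernel of the $\chi_k$ in $\ker T$, we can write $\varphi=\sum_kf_k\chi_k$ with rational $f_k$. Replacing $\chi_k$ by $\varphi$ in the contraction produces $f_kc_0$. By antisymmetry, each entry of this vector is the value of $\pm\varphi$ at an elementary vector, and so is a polynomial of degree less than $d$. The entries of $c_0$ have degree $d$ and no common factor, so $f_k=0$. This proves the claim.

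It suffices to bound $\operatorname{rank}H(s)$ for generic $s$ near the midpoint of $[\min t_i,\max t_i]$. For such $s$, the frequencies
$$s+\alpha\cdot t\quad(\alpha\in\Lambda(d-2,u-\mathbf 1)),\qquad \alpha\cdot t\quad(\alpha\in\Lambda(d-1,u-\mathbf 1))\tag{A.12}$$
are distinct, by (A.2). Let $\mathcal F$ be the space of the exponential sums
$$f_\eta=\eta^*\big(e^{sz}b(c_0)+e^{sZ^*}b'(c_0)\big),\qquad\eta\in\mathbb C^n.$$
Put $\nu=\dim\mathcal F$, and $\nu=0$ if $\kappa=0$.

If $f_\eta\equiv0$, then the polynomials $\eta^*b(c_0)$ and $\eta^*e^{sZ^*}b'(c_0)$ both vanish. By (A.10) and (A.11), $\eta^*Yv=0$ for every solution of (A.3), and thus $\eta\perp H(s)\mathcal N$. Hence $\dim H(s)\mathcal N\le\nu$, and (A.7) yields
$$\operatorname{rank}H(s)\le\tfrac12\mu_P+\mu_p+\nu.\tag{A.13}$$

Every member of $\mathcal F$ has the form $\eta^*Yv$ with $Dv=Wc_0$, and so vanishes at the common zeros of the $p_I$ in $\sigma$, with multiplicity. If $\nu\ge1$, we can prescribe $\nu-1$ further real zeros. Therefore
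$$\text{some nonzero }f\in\mathcal F\text{ has at least }\mu_p+\nu-1\text{ zeros in }|\operatorname{Im}z|\le h.\tag{A.14}$$
In case (R), $\mathcal F$ is spanned by sums with real coefficients, and $f$ can be taken real.

### A.4. Completion of the Proof

Suppose first that $\nu=0$. A nonzero polynomial $Pp_I^\sharp p_I$ has at least $\mu$ zeros on the curve in $|\operatorname{Im}z|\le h$, and its exponents lie in $\Lambda(R,w)$. By (A.1) and Lemma 2(a),
$$2\operatorname{rank}H(s)\le\mu\le\psi(r)+R+\ell R.$$

Now let $\nu\ge1$. Let $N_P$ be the number of monomials of $P$, and let $N_f$ be the number of frequencies in (A.12). Lemma 2(a), with (A.5) and (A.14), gives
$$\mu_P\le N_P-1+\ell(R-2d),\qquad \mu_p+\nu\le N_f+\ell d.$$
Consider the $2N_f$ points
$$2\alpha+(1,1,0),\ \ 2\alpha+(1,0,1)\quad(\alpha\in\Lambda(d-1,u-\mathbf 1)),$$
$$2\alpha+(2,1,1),\ \ 2\alpha+(2,2,0)\quad(\alpha\in\Lambda(d-2,u-\mathbf 1)).$$
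They lie in $\Lambda(2d,2u)$ and are distinct by parity. That set also contains a point with first coordinate zero, because $x_1$ does not divide $p$. It thus has at least $2N_f+1$ points.

By (A.5), the sum of $\Lambda(2d,2u)$ and the exponent set of $P$ lies in $\Lambda(R,w)$. The inequality $\#(S+S')\ge\#S+\#S'-1$ for finite nonempty subsets of $\mathbb Z^3$ now gives $N_P+2N_f\le\psi(r)+R+1$. With (A.13), we conclude that
$$2\operatorname{rank}H(s)\le N_P-1+2N_f+\ell R\le\psi(r)+(1+\ell)R.\qquad∎$$

## Appendix B. Proof of Theorem 2

Let $a=r/2$, and put
$$\Lambda^+=\Lambda(|a|-1,\,w/2-\mathbf 1),\qquad\Lambda^-=\Lambda(|a|-2,\,w/2-\mathbf 1).$$
By (A.1) applied to $a$, each of these sets has $\psi(a)$ elements. We have to show that $\rho_{\mathbb R}(t;r)=2\psi(a)$.

### B.1. The Upper Bound

If two of the $r_i$ vanish, label them $r_1$ and $r_2$. Then $Y=0$, and $H\equiv0$ by (A.8). So assume that at most one $r_i$ vanishes. We use Appendix A in case (R). By (A.6) and (A.13),
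$$\operatorname{rank}H(s)\le\mu_Q+\mu_p+\nu,\tag{B.1}$$
where $\mu_Q$ counts the zeros of $Q$ in $\sigma$.

First let $\nu\ge1$, and take a real $f$ as in (A.14). The real exponential sum $Qf$ has at least $\mu_Q+\mu_p+\nu-1$ zeros in $|\operatorname{Im}z|\le h$. Its frequencies lie in the set
$$\Omega=\{\alpha\cdot t\mid\alpha\in\Lambda^+\}\cup\{s+\alpha\cdot t\mid\alpha\in\Lambda^-\},$$
which has at most $2\psi(a)$ elements.

The convex polygon $\{y\in\mathbb R^3\mid y_1+y_2+y_3=|a|,\ 0\le y_i\le w_i/2\}$ is tiled by two families of triangles: those with vertices $\alpha+\mathbf e_i$, for $\alpha\in\Lambda^+$, and those with vertices $\alpha+\mathbf 1-\mathbf e_i$, for $\alpha\in\Lambda^-$. Two triangles sharing an edge have labels $\alpha\in\Lambda^-$ and $\alpha+\mathbf e_i\in\Lambda^+$, so their frequencies differ by $|s-t_i|$. Any two triangles are joined by a chain of such neighbors. Hence consecutive elements of $\Omega$ differ by at most $\max_i|s-t_i|$.

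Since $t_i\in[0,1]$ and $h<\pi$, we have $h\max_i|s-t_i|<\pi/2$ for $s$ near the midpoint. Lemma 2(b) now gives $\mu_Q+\mu_p+\nu\le2\psi(a)$, as required.

Next let $\nu=0$. By (B.1), the rank is at most the number of zeros in the strip of a nonzero real sum $Qp_I$. Its exponents lie in $\Lambda(|a|,w/2)$, which has $\psi(a)+|a|+1$ elements. Since the rank is even, it suffices to show that there are at most $2\psi(a)+1$ zeros. There are two cases.

*All $a_i\ge1$.* Order the weights so that $t_1<t_2<t_3$. From $\alpha\cdot t=|a|t_2+\alpha_3(t_3-t_2)-\alpha_1(t_2-t_1)$, the frequencies lie in an interval of length at most $\max_iw_i/2\le|a|-1$. By Lemma 2(a), the number of zeros is strictly less than
$$\psi(a)+2|a|-1=2\psi(a)+2-\psi(a-\mathbf 1)\le2\psi(a)+2.$$

*One $a_i$ vanishes, say $a_1=0$.* Then $A\#_{t_1}B$ is positive definite. Thus the eigenvalues of
$$e^{(\tau-t_1)Z}=(A\#_{t_1}B)^{-1}(A\#_\tau B)$$
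lie in the open right half-plane for all $\tau\in[0,1]$. By continuity in $\tau$, we get $h|t_i-t_1|<\pi/2$. Up to a common shift, the frequencies are
$$\alpha_2(t_2-t_1)+\alpha_3(t_3-t_1),\qquad0\le\alpha_2\le a_3,\quad0\le\alpha_3\le a_2,$$
and consecutive ones differ by at most $\max_i|t_i-t_1|$. By Lemma 2(b), the number of zeros is at most $a_2a_3+a_2+a_3\le2a_2a_3+1$.

### B.2. An Extremal Pair

We may assume that $n=2\psi(a)>0$. Let $\gamma=(w/2-\mathbf 1)\cdot t/2$ and
$$g(y)=\sum_{\alpha\in\Lambda^+}e^{(\alpha\cdot t-\gamma)y}.$$
The bijection $\alpha\mapsto w/2-\mathbf 1-\alpha$ from $\Lambda^+$ to $\Lambda^-$ shows that $g(-y)$ is the same sum taken over $\Lambda^-$. Choose distinct real numbers $z_1,\dots,z_n$, and let
$$Z=\operatorname{diag}(z_k),\qquad A=I+\epsilon\,[g(z_k-z_l)]_{k,l},\qquad B=Ae^Z.$$
For small $\epsilon>0$, the matrices $A$ and $B$ are real and strictly accretive. With $y=z_k-z_l$,
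$$2jH(s)_{kl}=\epsilon\,e^{sz_l}\Big(\sum_{\alpha\in\Lambda^+}e^{(\alpha\cdot t-\gamma)y}-\sum_{\alpha\in\Lambda^-}e^{(s+\alpha\cdot t-\gamma)y}\Big),\tag{B.2}$$
and each exponential contributes a matrix of rank one.

At $s=t_i$, the term of $\alpha\in\Lambda^-$ cancels the term of $\alpha+\mathbf e_i$ whenever the latter lies in $\Lambda^+$. What remains are the terms of those $\alpha\in\Lambda^+$ with $\alpha_i=0$, and of their images in $\Lambda^-$ under the bijection. There are at most $a_i$ of each kind. For instance, $\alpha_1=0$ forces $a_3\le\alpha_2\le a_1+a_3-1$. Hence $\operatorname{rank}H(t_i)\le2a_i=r_i$.

For generic $s$, the $n$ frequencies in (B.2) are distinct by (A.2). A matrix $[e^{\omega_lz_k}]$ with distinct real $\omega_l$ and distinct real $z_k$ is nonsingular, by Lemma 2(a) with $h=0$. Formula (B.2) expresses $H(s)$ as a product of two such matrices and nonsingular diagonal matrices. Therefore $\operatorname{prank}(A\#_sB)=n=2\psi(a)$. ∎
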